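\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\RR}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hilb}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\bR}{\mathbf R}

\begin{document}

\title[Overlapping SYK models]{Joint limits of overlapping SYK models with arbitrary interaction lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all limiting joint distributions of independent SYK Hamiltonians on overlapping sets of $n$ Majorana fermions, for arbitrary overlaps and arbitrary interaction lengths $1\le r_k\le n-1$. This removes the hypothesis $r_k/n\to0$ from a theorem of Liu and Shen. The limits are explicit sums of mixed $q$-Gaussian operators, and they need not form a mixed $q$-Gaussian system. If $\min(r_k,n-r_k)\ge c\sqrt n$ for all $k$, the convergence is almost surely strong; this includes $\varepsilon$-free semicircular limits. We also show that overlaps cannot produce every mixed $q$-relation, and that every such relation occurs once fermions of different systems may either commute or anticommute.
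\end{abstract}

\maketitle

\section{Introduction}

The SYK model, due to Sachdev and Ye \cite{SY93} and to Kitaev \cite{Ki15}, is a random homogeneous polynomial in Majorana fermions. These are self-adjoint operators with $\psi_a\psi_b+\psi_b\psi_a=2\delta_{a,b}$. Fix a finite set $\I$. For each $k\in\I$ and each $n$, take a set $A_k\subset\mathbb N$ of size $n$ and an integer $1\le r_k\le n-1$. The dependence on $n$ is left out of the notation. Put
\begin{equation}\label{model}
H_k=\binom n{r_k}^{-1/2}\sum_{R\subset A_k,\ |R|=r_k}J_{k,R}U_R,\qquad
U_R=(\sqrt{-1})^{\lfloor |R|/2\rfloor}\prod_{a\in R}\psi_a,
\end{equation}
with the product in increasing order. Throughout, the $J_{k,R}$ are independent real random variables of mean $0$ and variance $1$, and each of their moments is bounded uniformly in $k,R,n$. The fermions act on a space $\V$ of dimension at most $2^{|\I|n}$, with normalized trace $\tr$.

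Following work of Erd\H os and Schr\"oder on spin systems \cite{ES14}, Feng, Tian and Wei \cite{FTW19} found the limit law of one such Hamiltonian. It is the law of a $q$-Gaussian operator. Pluma and Speicher \cite{PS22} showed that independent copies converge to a $q$-Gaussian system. Liu and Shen \cite[Theorem 1.2]{LS26} allowed different lengths and overlaps. They assume that each $r_k$ has fixed parity, that $r_k/n\to0$, and that $r_ir_j|A_i\cap A_j|/n^2\to\lambda_{ij}\in[0,\infty]$. They conclude that the expected moments of $(H_k)$ converge to those of the mixed $q$-Gaussian system, or $Q$-system, with
\begin{equation}\label{LS}
q_{ij}=(-1)^{r_ir_j}e^{-2\lambda_{ij}}.
\end{equation}
Their paper ends with two problems.

\medskip
\noindent{\bf Question 1:} Which relations hold in the limit when some $r_k/n$ does not tend to $0$?

\noindent{\bf Question 2:} How can every mixed $q$-relation be obtained from SYK models?
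\medskip

To answer the first question we need some notation. For $\emptyset\ne T\subset\I$, the \emph{cell} $C_T$ consists of the points that lie in $A_k$ exactly when $k\in T$. Let $c_T=|C_T|$. Set $\sigma_k=1$ if $r_k>n/2$ and $\sigma_k=0$ otherwise, and put $\bar r_k=\min(r_k,n-r_k)$ and $p_k=\bar r_k/n$.

A sequence of models, indexed by infinitely many $n$, is \emph{regular} if the $\sigma_k$ and the parities of the $r_k$ and $c_T$ are constant, and if $\bar r_k$, $c_T$ and
\[
p_k\to\rho_k,\qquad p_kc_T\to\mu_{k,T},\qquad p_ip_jc_T\to\lambda_{ij,T}\qquad(i,j,k\in T)
\]
all converge in $[0,\infty]$. Every sequence of models has a regular subsequence. We write
\[
\lambda_{ij}=\sum_{T\ni i,j}\lambda_{ij,T}=\lim p_ip_j|A_i\cap A_j|,\qquad\text{so that}\qquad \lambda_{kk}=\lim\bar r_k^2/n.
\]
A cell is \emph{large} if $c_T\to\infty$. Otherwise it is \emph{small}, and we identify it with a fixed finite set.

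For a term $R$ of $H_k$, put $\bar R=R$ if $\sigma_k=0$ and $\bar R=A_k\setminus R$ if $\sigma_k=1$. The \emph{label} of $R$ is $x(R)=(x_T)_{T\ni k}$, where
\[
x_T=\begin{cases}
\bar R\cap C_T&\text{if $C_T$ is small},\\
|\bar R\cap C_T|&\text{if $C_T$ is large and }\mu_{k,T}<\infty,\\
|\bar R\cap C_T|\bmod 2&\text{if }\mu_{k,T}=\infty.
\end{cases}
\]
In the last two cases $|x_T|$ means $x_T$. Define a probability law $m_k$ on labels as follows.
\begin{itemize}
\item If $\bar r_k$ is bounded, then $x_T=\emptyset$ on small cells. The other coordinates are multinomial, with $\bar r_k$ trials and probabilities $\mu_{k,T}/\bar r_k$.
\item If $\bar r_k\to\infty$, each point of a small cell is included with probability $\rho_k$, and each coordinate of the second kind is Poisson with mean $\mu_{k,T}$, all independently. Given these, the coordinates of the third kind are uniform subject to $\sum_T|x_T|\equiv\bar r_k\pmod2$.
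\end{itemize}
Let $X_k$ be the support of $m_k$, and let $X$ be the disjoint union of the $X_k$. For $x\in X_i$ and $y\in X_j$ define
\begin{equation}\label{q}
q(x,y)=(-1)^{r_ir_j}\prod_{T\ni i,j}(-1)^{\sigma_i\sigma_jc_T+\sigma_j|x_T|+\sigma_i|y_T|}\,h_T(x,y),
\end{equation}
where, with $0^0=1$ and $e^{-\infty}=0$,
\[
h_T(x,y)=\begin{cases}
(-1)^{|x_T\cap y_T|}&\text{if $C_T$ is small},\\
(1-2\rho_j)^{x_T}&\text{if $C_T$ is large and }\mu_{i,T}<\infty,\\
(1-2\rho_i)^{y_T}&\text{if $C_T$ is large and }\mu_{j,T}<\infty,\\
e^{-2\lambda_{ij,T}}&\text{if }\mu_{i,T}=\mu_{j,T}=\infty.
\end{cases}
\]
When the two middle cases both apply, both give $1$. We will see that on $X_k\times X_k$ the function $q$ is the constant $q_{kk}=(-1)^{\bar r_k}e^{-2\lambda_{kk}}$.

\begin{theorem}\label{main}
Consider a regular sequence of models \eqref{model}. Let $(s_x)_{x\in X}$ be the mixed $q$-Gaussian system with parameters \eqref{q}, and put
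\[
S_k=\sum_{x\in X_k}\sqrt{m_k(x)}\,s_x .
\]
Let $P$ be a noncommutative polynomial, and let $\tau$ be the vacuum state.
\begin{enumerate}
\item[(a)] $\tr P(H)\to\tau(P(S))$ in $L^2$, and in particular in expectation.
\item[(b)] If $\lambda_{kk}>0$ for every $k$, then almost surely $\tr P(H)\to\tau(P(S))$ and $\|P(H)\|\to\|P(S)\|$.
\end{enumerate}
\end{theorem}

Part (a) describes every subsequential limit of the models \eqref{model}. Part (b) is strong convergence. Its extra hypothesis cannot be dropped: if $\lambda_{kk}=0$ and $\bar r_k$ is even, then $S_k$ is Gaussian and $\|H_k\|\to\infty$ in probability. The next result says when the limit is again a $Q$-system.

\begin{theorem}\label{criterion}
Consider a regular sequence, and let $i\neq j$.
\begin{enumerate}
\item[(a)] If $q$ is constant on every product $X_k\times X_{k'}$, then $(S_k)$ has the law of a $Q$-system. Conversely, if $(S_i,S_j)$ has the law of a $Q$-system and $q_{ii},q_{jj}\ne-1$, then $q$ is constant on $X_i\times X_j$.
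\item[(b)] Suppose $r_i,r_j\le n/2$ and $\rho_i\ge\rho_j$. Then $q$ is constant on $X_i\times X_j$ exactly in the following cases:
\begin{itemize}
\item $\rho_i=0$ or $\lambda_{ij}\in\{0,\infty\}$. The constant is then \eqref{LS}.
\item $r_j$ is bounded and $|A_i\cap A_j|/n\to1$. The constant is then $(-1)^{r_ir_j}(1-2\rho_i)^{r_j}$.
\end{itemize}
\end{enumerate}
\end{theorem}

Taking $r_k/n\to0$ and passing to subsequences recovers the theorem of Liu and Shen. They single out the case $r_1\asymp n$, $r_2\asymp\sqrt n$, $|A_1\cap A_2|\sim\sqrt n$ as unresolved. Example \ref{example} shows that no value of $q_{12}$ describes its limit.

For Question 2 we enlarge the class of models. An \emph{SYK family} consists of Hamiltonians of the form \eqref{model} on $\V$, where $H_k$ is built from its own Majorana fermions $\psi^{(k)}_1,\dots,\psi^{(k)}_n$, and each $\psi^{(i)}_a$ either commutes or anticommutes with each $\psi^{(j)}_b$. The overlapping models are a special case.

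\begin{theorem}\label{realization}
Let $Q=(q_{ij})_{i,j\in\I}$ be symmetric with entries in $[-1,1]$.
\begin{enumerate}
\item[(a)] Suppose that overlapping models \eqref{model} converge in distribution to the $Q$-system. If $q_{ii},q_{jj}\notin\{0,-1\}$, then $q_{ij}\ne0$ and
\[
(\log|q_{ij}|)^2\le\log|q_{ii}|\cdot\log|q_{jj}|.
\]
\item[(b)] For every $Q$ there is a sequence of SYK families converging in distribution to the $Q$-system. If $|q_{kk}|<1$ for all $k$, it converges strongly almost surely.
\end{enumerate}
\end{theorem}

The closest earlier results on norms are the following. The spectral edge of a single Gaussian SYK Hamiltonian of growing even length was found by He \cite{He26}; see also Basu, Kothari and Midha \cite{BKM26}. Other ensembles are known to converge strongly to $\varepsilon$-free semicircular families (Chen, Garza-Vargas and van Handel \cite{CGV}), to $q$-Gaussians with $|q|<\sqrt2-1$ (Caspers and Chen \cite{CC26}), and to $Q$-systems with all $|q_{ij}|<1$ (Davis \cite{Da26}). Theorem \ref{main}(b) concerns all polynomials in the overlapping SYK matrices themselves. It allows off-diagonal parameters $\pm1$, as well as limits that are not $Q$-systems.

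Several ideas in the proofs come from elsewhere. Limit moments given by densities of crossing graphs appear in the graphon central limit theorem of C\'ebron, Oliveira Santos and Youssef \cite{COY24}. The four-cycle test is from Chung, Graham and Wilson \cite{CGW89}, and the multiplicity argument in Lemma \ref{subsets} is the one used by Gowers \cite{Go08}. Bounding high moments by norms on a Fock space is in the spirit of \cite{BKM26,BKN26}. Approximate $q$-relations are passed to an ultraproduct in \cite{CC26}.

Section 2 proves a norm inequality for the mixed $q$-relations. Section 3 gives the applications to $\varepsilon$-freeness and to Question 2. Section 4 states three key lemmas and derives Theorems \ref{main} and \ref{criterion} from them. Section 5 proves the lemmas and closes with some comments.

\section{Mixed $q$-Gaussian System}

Let $X$ be countable and let $q:X\times X\to[-1,1]$ be symmetric. For a word $w=w_1\cdots w_D$ in $X$, put $e_w=e_{w_1}\otimes\dots\otimes e_{w_D}$. On $\ell^2(X)^{\otimes D}$ define
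\[
\langle e_w,e_{w'}\rangle_Q=\sum_{\pi:\ w'_{\pi(u)}=w_u\ \forall u}\ \ \prod_{u<v,\ \pi(u)>\pi(v)}q(w_u,w_v),
\]
where $\pi$ ranges over permutations of $[D]=\{1,\dots,D\}$. Bo\.zejko and Speicher \cite{BS94} proved that this form is positive semidefinite. Let $\F_D$ be the associated Hilbert space, with $\F_0=\mathbb C\Omega$, and let $\tau$ be the state given by $\Omega$. On the algebraic direct sum of the $\F_D$, put $l(f)\xi=f\otimes\xi$. The operators $a_x=l(e_x)$ satisfy
\begin{equation}\label{rel}
a_x^*a_y=\delta_{x,y}+q(x,y)\,a_ya_x^*.
\end{equation}
The mixed $q$-Gaussian system is $s_x=l(e_x)+l(e_x)^*$. In Theorem \ref{main}, $S_k$ means $l(\sqrt{m_k})+l(\sqrt{m_k})^*$.

We record the usual Wick rule.

\begin{lemma}\label{wick}
Under \eqref{rel}, a product of letters $a_x,a_x^*$ is a sum over all partial matchings in which each arc joins some $a_x^*$ to an $a_x$ on its right. The summand is a weight times the product of the unmatched letters, with the unstarred ones first and the order within each kind preserved. The weight has one factor $q(x,y)$ for each of the following pairs with indices $x,y$: two crossing arcs; an arc and an unmatched letter beneath it; an unmatched starred letter and an unmatched unstarred letter to its right.
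\end{lemma}

\begin{proof}
Add letters on the left one at a time. Adding $a_x$ creates no factor. A new $a_x^*$ is moved through the unmatched unstarred letters by \eqref{rel}, and gains one factor for each letter it passes. It either passes them all or is matched with one of them. In the second case, the factors already carried by that letter come from the arcs above it and from the unmatched starred letters to its left. These are now, respectively, the arcs crossing the new arc and the unmatched starred letters beneath it.
\end{proof}

Applying $\tau$ keeps only the complete matchings. Hence
\begin{equation}\label{moments}
\tau(S_{k_1}\cdots S_{k_m})=\sum_\pi\E\prod_{\{V,W\}\subset\pi\text{ crossing}}q(x_V,x_W).
\end{equation}
Here $\pi$ runs over the pair partitions of $[m]$ such that $u\mapsto k_u$ has a constant value $k_V$ on each block $V$, and the $x_V$ are independent with laws $m_{k_V}$. The corresponding formula for the $s_x$ is cyclically invariant, so $\tau$ is tracial on the algebra they generate.

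For a bounded operator $a$ and scalars $m\ge0$, $|q_0|<1$, we have
\begin{equation}\label{tail}
a^*a=m+q_0aa^*\quad\Longrightarrow\quad\|a\|^2\le m/(1-|q_0|).
\end{equation}
If $q=q_0$ on the square of the support of $f$, induction on the tensor length gives the same bound for $l(f)$, with $m=\|f\|^2$.

The next proof establishes a subexponential version of the Haagerup--Bo\.zejko inequality \cite{Bo99,No04}, valid in every bounded representation, and applies it to powers. That last step is a standard device; see for instance \cite{Da26}. Write $\|y\|_{2p}=\tau((y^*y)^p)^{1/2p}$.

\begin{proposition}\label{domination}
Let $X$ be finite, with $|q(x,x)|<1$ for all $x$. If bounded operators $a_x$ on a Hilbert space $\mathcal L$ satisfy \eqref{rel}, then for every polynomial $P$,
\[
\|P(a+a^*)\|\le\sup_p\|P(s)\|_{2p}.
\]
\end{proposition}

\begin{proof}
Let $d=|X|$, and choose $\theta\in(0,1)$ with $|q(x,x)|\le\theta$ for all $x$. Put $a_w=a_{w_1}\cdots a_{w_D}$, and extend $e_w\mapsto a_w$ linearly to a map $\xi\mapsto a(\xi)$. The multidegree $\gamma=(\gamma_x)$ of a word counts its letters. Words of different multidegrees are orthogonal. If $\sum_x\gamma_x=k$, then
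\begin{equation}\label{decay}
q_\gamma:=\prod_{x,y}q(x,y)^{\gamma_x\gamma_y}\quad\text{satisfies}\quad|q_\gamma|\le\theta^{\sum_x\gamma_x^2}\le\theta^{k^2/d}.
\end{equation}

\emph{Step 1: splitting words.} For $Z\subset[D]$, let $w_Z$ be the subword on $Z$, and let $c(w,Z)=\prod q(w_u,w_v)$, the product being over $u<v$ with $u\notin Z$, $v\in Z$. For $j+k=D$ put
\[
\Delta_{j,k}e_w=\sum_{|Z|=j}c(w,Z)\,e_{w_Z}\otimes e_{w_{Z^c}}.
\]
Let $G_D$ be the Gram matrix of the words of length $D$, and let $G=G_j\otimes G_k$. Sorting permutations by $Z=\pi^{-1}([j])$ gives $G_D=G\Delta_{j,k}$. The undeformed norm of $\Delta_{j,k}$ is at most $\binom Dk$. So $G_D^2=G\Delta_{j,k}\Delta_{j,k}^*G\le\binom Dk^2G^2$, and taking square roots gives $G_D\le\binom DkG$. Thus concatenation $\F_j\otimes\F_k\to\F_D$ is well defined, its adjoint is induced by $\Delta_{j,k}$, and in the deformed norms
\begin{equation}\label{split}
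\|\Delta_{j,k}\|^2\le\binom Dk.
\end{equation}

Let $w,w'$ have the same multidegree. Lemma \ref{wick} gives
\begin{equation}\label{contract}
a_w^*a_{w'}=\sum_{|Z|=|Z'|}c(w,Z)\,c(w',Z')\,\langle e_{w_Z},e_{w'_{Z'}}\rangle_Q\ q_\gamma\ a_{w'_{Z'^c}}\,a_{w_{Z^c}}^*.
\end{equation}
In each nonzero term the two remaining words have the same multidegree, which is the $\gamma$ in the formula.

\emph{Step 2: $a(\cdot)$ is well defined on $\F_D$.} Use induction on $D$. Let $\xi$ be a null tensor of length $D\geq1$ and multidegree $\gamma$. Each $\Delta_{D-k,k}\xi$ vanishes in $\F_{D-k}\otimes\F_k$. Expand $a(\xi)^*a(\xi)$ by \eqref{contract}. By the induction hypothesis, the terms with $|Z^c|=k<D$ sum to zero. Therefore $a(\xi)^*a(\xi)=q_\gamma a(\xi)a(\xi)^*$, and $a(\xi)=0$ by \eqref{tail}.

\emph{Step 3: a row bound.} Let $M_D$ be the squared norm of the map $A_D:\F_D\otimes\mathcal L\to\mathcal L$, $\xi\otimes v\mapsto a(\xi)v$. For $\zeta\in\F_D\otimes\mathcal L$ of a single multidegree, \eqref{contract} reads
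\[
\|A_D\zeta\|^2=\sum_{k=0}^D\big\langle(1\otimes Y_k)(\Delta_{D-k,k}\otimes1)\zeta,\ (\Delta_{D-k,k}\otimes1)\zeta\big\rangle .
\]
The operator $Y_k$ on $\F_k\otimes\mathcal L$ is block diagonal in the multidegree $\gamma$. In an orthonormal basis $(g_\alpha)$ of such a block, its entries are $q_\gamma a(g_\beta)a(g_\alpha)^*$. A block has size at most $d^k$, so $\|Y_k\|\le d^k\theta^{k^2/d}M_k$ by \eqref{decay}. There are at most $(D+1)^d$ multidegrees. With \eqref{split} we obtain
\[
M_D\le(D+1)^d\sum_{k=0}^D(dD)^k\theta^{k^2/d}M_k\le e^{C\log^2(D+2)}\max_{k\le D}e^{-k}M_k .
\]
For large $D$ the prefactor is less than $e^D$, so the maximum is not attained at $k=D$. The maxima are therefore bounded, and $M_D\le Ce^{C\log^2(D+2)}$.

The Fock representation is bounded, so the same estimate holds for its constants $M_D^0$. By Step 1, $\|\Delta_{j,k}\|^2\le M_j^0$.

\emph{Step 4: conclusion.} Let $B_{j,k}(e_u\otimes e_v)=a_ua_{v_1}^*\cdots a_{v_k}^*$. Reversal of words preserves the inner product. Writing $B_{j,k}(\eta)$ as a row times a scalar matrix times a column therefore gives $\|B_{j,k}(\eta)\|\le(M_jM_k)^{1/2}\|\eta\|$.

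Group the terms of Lemma \ref{wick} by their sets of arcs. This gives tensors $\xi_D$, independent of the representation, such that
\[
P(a+a^*)=\sum_{D\le\deg P}\ \sum_{j+k=D}B_{j,k}(\Delta_{j,k}\xi_D).
\]
In the Fock representation this identity yields $P(s)\Omega=\sum_D\xi_D$. By Step 3,
\[
\|P(a+a^*)\|\le Ce^{C\log^2(\deg P+2)}\|P(s)\|_2,
\]
with $C$ independent of $P$. Apply this to $(P^*P)^p$, take $2p$-th roots, and let $p\to\infty$.
\end{proof}

\section{$\varepsilon$-free independence and prescribed $Q$-relations}

This section uses results of Section 4, whose proofs do not depend on it.

\subsection{Strong asymptotic $\varepsilon$-freeness}

\begin{corollary}\label{strongLS}
Assume the hypotheses of Liu and Shen stated before \eqref{LS}, and assume $\lambda_{kk}>0$ for all $k$. Then $(H_k)$ converges strongly, almost surely, to the $Q$-system \eqref{LS}.
\end{corollary}

\begin{proof}
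By Lemma \ref{labels} and Theorem \ref{criterion}(b), condition (L) of Section 4 holds along every regular subsequence, with one label for each $k$ and with the constants \eqref{LS}. It therefore holds along the whole sequence. Now apply Proposition \ref{general}.
\end{proof}

Let $(\varepsilon_{ij})$ be the adjacency matrix of a simple graph on $\I$. Give each pair $i\ne j$ with $\varepsilon_{ij}=0$ its own common block of $\lfloor n/|\I|\rfloor$ points, and complete each $A_k$ with points used by no other set. Take $r_k=2\lfloor n^{2/3}\rfloor$. Then $q_{kk}=0$ and $q_{ij}=\varepsilon_{ij}$. This $Q$-system is an $\varepsilon$-free semicircular family \cite[Section 3]{LS26}. So the asymptotic $\varepsilon$-freeness of SYK models holds in the strong sense.

\subsection{Proof of Theorem \ref{realization}}

For (a), pass to a regular subsequence. The fourth moments of $S_i$ and $S_j$ identify the diagonal parameters. Since these are nonzero, $\lambda_{ii}$ and $\lambda_{jj}$ are finite, and so $\rho_i=\rho_j=0$. Then \eqref{q} gives $|q(x,y)|=e^{-2\lambda_{ij}}$ on $X_i\times X_j$. For $i\neq j$, Theorem \ref{criterion}(a) shows that $q$ is constant there, and its value is $\tau(S_iS_jS_iS_j)=q_{ij}$. Finally, $|A_i\cap A_j|\le n$ gives $\lambda_{ij}^2\le\lambda_{ii}\lambda_{jj}$.

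For (b), choose integers $\bar r_k\to\infty$ with
\[
\bar r_k/n\to0,\qquad\bar r_k^2/n\to-\tfrac12\log|q_{kk}|,
\]
and with $\bar r_k$ odd exactly when $q_{kk}<0$. Put $r_k=n-\bar r_k$. Order $\I$. Given $n\times n$ matrices $B^{ij}$ over $\mathbb Z/2$ for $i<j$, we require
\[
\psi^{(i)}_a\psi^{(j)}_b=(-1)^{B^{ij}_{ab}}\psi^{(j)}_b\psi^{(i)}_a .
\]
Such Majorana systems exist on $(\mathbb C^2)^{\otimes|\I|n}$. Indeed, order the generators and assign one tensor factor to each. Let a generator act by the first Pauli matrix on its own factor, and by the third Pauli matrix on the factors of the earlier generators with which it must anticommute.

\begin{lemma}\label{choice}
The matrices $B^{ij}$ can be chosen so that condition {\rm(L)} holds with one label for each $k$ and with the prescribed constants $q_{ij}$.
\end{lemma}

This lemma is proved in Section 5. If $|q_{kk}|<1$, then $\bar r_k\ge c\sqrt n$ for some $c>0$. Proposition \ref{general} now gives (b).\qed

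\section{SYK Models}

Consider a sequence of SYK families. Let $\RR_k$ be the set of terms $R$ of $H_k$, with the uniform probability, and let $N_k=|\RR_k|\ge n$. We regard the $\RR_k$ as disjoint, write $\RR$ for their union, and abbreviate $J_{k,R}$ to $J_R$. The $U_R$ are self-adjoint unitaries, and
\[
U_RU_{R'}=K(R,R')\,U_{R'}U_R
\]
for a sign $K(R,R')$. In the overlapping model, and always within one $\RR_k$, we have $K(R,R')=(-1)^{|R||R'|+|R\cap R'|}$. For distinct $R,R'\in\RR_k$, the product $U_RU_{R'}$ anticommutes with any fermion indexed by $R\triangle R'$. Hence the $U_R$, $R\in\RR_k$, are orthonormal for $\tr$.

A real kernel $h$ on a product of two probability spaces is identified with its integral operator between the $L^2$ spaces, and $\|h\|$ is the operator norm. We have $\|h\|^2\le\E h^2$ and
\begin{equation}\label{cycle}
\|h\|^4\le\Tr(hh^*)^2=\E\prod_{a,b\in\{1,2\}}h(R_a,R'_b).
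\end{equation}

The proof of Theorem \ref{main} goes through the following condition.

\begin{itemize}
\item[(L)] There are disjoint countable sets $X_k$, fully supported probabilities $m_k$ on them, and a symmetric $[-1,1]$-valued function $q$ on their union that equals a constant $q_{kk}$ on $X_k\times X_k$. For each $n$ there are maps $x:\RR_k\to X_k$. The law of $x(R)$ tends to $m_k$, and $\|K-q(x(\cdot),x(\cdot))\|\to0$ on each $\RR_i\times\RR_j$.
\end{itemize}

The first lemma concerns a single cell. Let $V,W$ be independent uniform subsets of sizes $a,b$ in a set of size $c$, and put $\chi(c;a,b)=\E(-1)^{|V\cap W|}$. An estimate of the same form as (a) is in \cite{FTW19}.

\begin{lemma}\label{subsets}
\begin{enumerate}
\item[(a)] $|\chi(c;a,b)|\le\exp\big(-\min(a,c-a)\min(b,c-b)/(16c)\big)$.
\item[(b)] Let $c\to\infty$. If $a$ is fixed and $b/c\to\rho$, then $\chi\to(1-2\rho)^a$. If $a,b\to\infty$ and $ab/c\to\lambda<\infty$, then $\chi\to e^{-2\lambda}$.
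\item[(c)] If $c\ge5$, the kernel $(-1)^{|V\cap W|}-\chi(c;a,b)$ has norm at most $(c-1)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{labels}
A regular sequence satisfies {\rm(L)} with the data of the introduction, and $q_{kk}=(-1)^{\bar r_k}e^{-2\lambda_{kk}}$.
\end{lemma}

For norms we let the $H_k$ act by multiplication on $\Hilb=\big(\bigotimes_{R\in\RR}L^2(J_R)\big)\otimes\V$. Let $E_R$ be the projection that integrates out $J_R$, and put $c_R=J_RE_R$. The \emph{degree} operator is $\sum_R(1-E_R)$, and $\Hilb_{\le m}$ is the subspace of degree at most $m$. For a kernel $h$ on $\RR_i\times\RR_j$, define the degree-preserving operator
\[
G(h)=(N_iN_j)^{-1/2}\sum_{R,R'}h(R,R')\,c_Rc_{R'}^*\otimes U_RU_{R'}.
\]
The elementary bound for $G(h)$ on $\Hilb_{\le m}$ is $m\|h\|$. This is too weak, because we need $m\gg n$, while the convergence in (L) can be arbitrarily slow. The following lemma removes the factor $m$.

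\begin{lemma}\label{uniform}
Suppose $\bar r_k\ge c_0\sqrt n$ for all $k$, where $c_0>0$. There is a constant $C$ such that, for all large $n$ and all real kernels with $|h|\le1$,
\[
\big\|G(h)|_{\Hilb_{\le2n^2}}\big\|\le C\|h\|^{1/2}.
\]
\end{lemma}

Theorem \ref{main} follows from Lemma \ref{labels} and the next proposition.

\begin{proposition}\label{general}
Let a sequence of SYK families satisfy {\rm(L)}, and put $S_k=\sum_{x\in X_k}\sqrt{m_k(x)}\,s_x$. Then the conclusion of Theorem \ref{main}(a) holds. If also $|q_{kk}|<1$ and $\bar r_k\ge c_0\sqrt n$ for all $k$ and some $c_0>0$, then the conclusion of Theorem \ref{main}(b) holds.
\end{proposition}

\begin{proof}
\emph{Step 1: moments.} Let $N=\min_kN_k$. Expand $\E\tr(H_{k_1}\cdots H_{k_m})$, and partition the positions according to which terms in $\RR$ coincide. Partitions with a singleton contribute $0$. The remaining partitions with a block of size at least three contribute $O(N^{-1/2})$. For a pair partition, the trace is the product of the signs $K$ over the crossing pairs of blocks. Allowing the terms of different blocks to coincide costs $O(N^{-1})$. Thus
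\[
\E\tr(H_{k_1}\cdots H_{k_m})=\sum_\pi\E\prod_{\{V,W\}\text{ crossing}}K(R_V,R_W)+O(N^{-1/2}),
\]
with independent uniform $R_V\in\RR_{k_V}$.

Replace the factors $K(R_V,R_W)$ by $q(x(R_V),x(R_W))$ one at a time. Once all other variables are fixed, the remaining factors have the form $f(R_V)g(R_W)$ with $|f|,|g|\le1$. So each replacement costs at most the operator norm in (L). The laws of the labels converge in total variation, and therefore the limit is \eqref{moments}.

Expand the variance of the trace in the same way, using $2m$ positions. Up to $O(N^{-1/2})$, only pair partitions with a pair joining the two traces contribute. Fix the terms of all other pairs. The remaining sum is at most $\sum_{R\in\RR_k}|\tr(U_RY)||\tr(U_RY')|$ for two unitaries $Y,Y'$, and this is at most $1$ by Bessel's inequality. Such a partition contributes $O(N^{-1})$. So the variance is $O(N^{-1/2})$, which proves the first assertion.

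\emph{Step 2: the lower bound for norms.} From now on assume the extra hypotheses. Then $N\ge2^{c_0\sqrt n}$, so all traces converge almost surely by the Borel--Cantelli lemma. Hence $\liminf\|P(H)\|\ge\sup_p\|P(S)\|_{2p}$ almost surely.

For a finite set $F$ of labels, let $S^F_k=\sum_{x\in F\cap X_k}\sqrt{m_k(x)}\,s_x$. By \eqref{tail} and the sentence after it,
\begin{equation}\label{trunc}
\|S_k-S_k^F\|\le2\big(m_k(X_k\setminus F)/(1-|q_{kk}|)\big)^{1/2}.
\end{equation}
Proposition \ref{domination} gives $\|P(S^F)\|=\sup_p\|P(S^F)\|_{2p}$. Since $\tau$ is tracial, the $\|\cdot\|_{2p}$ are seminorms, and they are dominated by the operator norm. So this identity passes to the norm limit $P(S)$, and the lower bound follows.

\emph{Step 3: bounded couplings.} For $R\in\RR_k$, replace $J_R$ by $J_R1_{\{|J_R|\le N_k^{1/4}\}}$, centered and rescaled to variance $1$. By the bound on twelfth moments, with probability $1-O(N_k^{-2})$ each of these couplings changes by $O(N_k^{-2})$. On that event $H_k$ changes by $o(1)$ in norm. For the upper bound we may therefore assume $|J_R|\le2N_k^{1/4}$.

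\emph{Step 4: approximate relations.} For a real function $f$ on $\RR_k$, put
\[
a(f)=N_k^{-1/2}\sum_{R\in\RR_k}f(R)\,c_R\otimes U_R .
\]
Then $a(g)a(f)^*=G(g\otimes f)$. By Lemma \ref{uniform}, $a(f)$ and $a(f)^*$ have norm at most $C\|f\|_\infty$ on $\Hilb_{\le2n^2-1}$.

We have $J_R=c_R+c_R^*+(1-E_R)J_R(1-E_R)$. So $H_k$ changes the degree by at most one, and on $\Hilb_{\le2n^2}$
\begin{equation}\label{field}
H_k=a(1_{\RR_k})+a(1_{\RR_k})^*+O(n^2N_k^{-1/4}).
\end{equation}
The operators $c_R^*$ and $c_{R'}$ commute for $R\ne R'$. Also $c_R^*c_R=E_R$ and $0\le c_Rc_R^*\le1-E_R$. Let $f$ on $\RR_i$ and $g$ on $\RR_j$ be bounded uniformly in $n$, and let $q_0\in[-1,1]$. It follows that on $\Hilb_{\le2n^2}$
\begin{equation}\label{approx}
a(f)^*a(g)-\delta_{i,j}\E[fg]-q_0\,a(g)a(f)^*=G(h)+O(n^2/N),
\end{equation}
where $h(R,R')=g(R)\,(K(R,R')-q_0)\,f(R')$. Suppose that $q(x(R),x(R'))=q_0$ whenever $g(R)f(R')\ne0$. Then $\|h\|\to0$ by (L), and the right side of \eqref{approx} tends to $0$ by Lemma \ref{uniform}.

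\emph{Step 5: exact relations.} Fix a free ultrafilter. In the ultraproduct of the spaces $\Hilb$, let $\mathcal L$ be the closure of the bounded sequences of vectors of degree at most $n^2+O(1)$. For uniformly bounded $f$, the operators $a(f)$ and $a(f)^*$ induce bounded, mutually adjoint operators on $\mathcal L$. By \eqref{field}, $H_k$ induces a bounded operator $\widehat H_k$.

For $y\in X_k$, let $a_y$ be induced by $f=m_k(y)^{-1/2}1_{\{x(R)=y\}}$. By \eqref{approx}, the $a_y$ satisfy \eqref{rel} exactly. Likewise, the operator $a$ induced by the function $1_{\{x(R)\notin F\}}$ on $\RR_k$ satisfies $a^*a=m_k(X_k\setminus F)+q_{kk}aa^*$. By \eqref{tail}, the distance from $\widehat H_k$ to $\sum_{y\in F\cap X_k}\sqrt{m_k(y)}(a_y+a_y^*)$ is at most the right side of \eqref{trunc}.

Apply Proposition \ref{domination} to $(a_y)_{y\in F}$, and let $F$ increase to the set of all labels. This gives $\|P(\widehat H)\|\le\|P(S)\|$. The ultrafilter was arbitrary, so
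\begin{equation}\label{limsup}
\limsup_n\big\|(P^*P)(H)|_{\Hilb_{\le n^2}}\big\|\le\|P(S)\|^2.
\end{equation}

\emph{Step 6: the upper bound for norms.} Let $p=\lfloor n^{3/2}\rfloor$ and $\eta>0$. A vector $1\otimes v$ has degree $0$. For large $n$ it stays in $\Hilb_{\le n^2}$ under $p$ applications of $(P^*P)(H)$. By \eqref{limsup}, $\E\tr[(P^*P)(H)^p]\le(\|P(S)\|^2+\eta)^p$ for large $n$. Markov's inequality gives
\[
\Prob\big(\|P(H)\|^2>\|P(S)\|^2+2\eta\big)\le2^{|\I|n}\left(\frac{\|P(S)\|^2+\eta}{\|P(S)\|^2+2\eta}\right)^p.
\]
This is summable in $n$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
(a) The first statement follows from \eqref{moments}. For the converse, let $h$ be the restriction of $q$ to $(X_i,m_i)\times(X_j,m_j)$. By \eqref{moments},
\begin{gather*}
\tau(S_k^4)=2+q_{kk},\qquad\tau(S_iS_jS_iS_j)=\E h,\\
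\tau(S_i^2S_j^2S_i^2S_j^2)=3+q_{ii}+q_{jj}+(1+q_{ii})(1+q_{jj})\Tr(hh^*)^2 .
\end{gather*}
In the last line, the final term collects the pairings in which no square $S_i^2$ or $S_j^2$ is paired internally. The same formulas hold for a $Q$-system, with $h$ constant. So the hypotheses force $\Tr(hh^*)^2=(\E h)^4$. Now $|\E h|=|\langle h1,1\rangle|\le\|h\|$, and $\|h\|^4\le\Tr(hh^*)^2$. Equality in both means that $h$ is zero or has rank one with constant singular vectors. Thus $h$ is constant.

(b) Here $\sigma_i=\sigma_j=0$. If $\rho_i=\rho_j=0$, then $h_T=e^{-2\lambda_{ij,T}}$ in every case, which gives \eqref{LS}. If $\lambda_{ij}=\infty$, then some $\lambda_{ij,T}$ is infinite. For that cell $\mu_{i,T}=\mu_{j,T}=\infty$, so $q=0$. It remains to treat $\rho_i>0$ and $\lambda_{ij}<\infty$.

If $\rho_j>0$, then $A_i\cap A_j$ eventually has $\lambda_{ij}/(\rho_i\rho_j)$ points. All its subsets have positive probability under both $m_i$ and $m_j$. So $q$ takes both signs unless $\lambda_{ij}=0$, in which case $q=(-1)^{r_ir_j}$.

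If $\rho_j=0$, then $\mu_{j,T}=\lambda_{ij,T}/\rho_i<\infty$ for all $T\ni i,j$. Hence
\[
q(x,y)=(-1)^{r_ir_j}(1-2\rho_i)^Z,\qquad Z=\sum_{T\ni i,j}|y_T|.
\]
The variable $Z$ has mean $\lambda_{ij}/\rho_i$. It is Poisson if $r_j\to\infty$. Otherwise it is binomial, with $r_j$ trials and success probability $\lim|A_i\cap A_j|/n$. Since $0\le1-2\rho_i<1$, the function $q$ is constant exactly when this law is degenerate. This gives the listed cases and values.
\end{proof}

\begin{example}\label{example}
Take even lengths $r_1\sim\rho n$ and $r_2\sim\sqrt{sn}$, with $r_1\le n/2$, $0<\rho\le1/2$ and $s>0$. Let $|A_1\cap A_2|\sim\sqrt n$. Then $q_{11}=0$, and on $X_1\times X_2$ we have $q=(1-2\rho)^Z$, where $Z$ is a Poisson coordinate of the second label with mean $\sqrt s$. By \eqref{moments},
\[
\E\tr(H_1H_2H_1H_2)\to e^{-2\rho\sqrt s},\qquad
\E\tr(H_2H_1^2H_2H_1^2)\to1+e^{-4\rho(1-\rho)\sqrt s}.
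\]
The first limit agrees with \eqref{LS}. But a $Q$-system with that value of $q_{12}$ has second value $1+e^{-4\rho\sqrt s}$. So the limit is not a $Q$-system.
\end{example}

\section{Proofs of technical lemmas and comments}

\subsection{Proof of Lemma \ref{subsets}}

(a) Complementing either set changes at most the sign of $\chi$. By symmetry we may assume $1\le a\le b\le c/2$. Fix $W$. Generate $V$ by drawing $a$ disjoint random pairs and choosing one point of each pair with a fair coin. If some pair has exactly one point in $W$, the average of the sign over the coins is $0$.

Before any of the first $\lceil a/4\rceil$ pairs is drawn, fewer than $a/2$ points have been used. So at least $b/2$ points of $W$ and at least $c/4$ points outside $W$ remain. The next pair has exactly one point in $W$ with conditional probability at least $b/(4c)$. Thus $|\chi|\le(1-b/(4c))^{a/4}\le e^{-ab/(16c)}$.

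(b) In the first case $|V\cap W|$ converges to a binomial law with parameters $a,\rho$. In the second, its factorial moments $(a)_k(b)_k/(c)_k$ tend to $\lambda^k$, so it converges to a Poisson law.

(c) Call the kernel $h$. It intertwines the actions of the symmetric group on $c$ points, and it annihilates constants. If $h\neq0$, the top eigenspace of $h^*h$ is an invariant subspace orthogonal to the constants. The nontrivial irreducible components of the permutation representation on $b$-subsets have dimensions $\binom ck-\binom c{k-1}$, where $1\le k\le\min(b,c-b)$. These are at least $c-1$ when $c\ge5$. Hence $(c-1)\|h\|^2\le\E h^2\le1$.\qed

\subsection{Proof of Lemma \ref{labels}}

\subsubsection{The law of the label}
The set $\bar R$ is a uniform $\bar r_k$-subset of $A_k$. If $\bar r_k$ is bounded, the multinomial limit is immediate. Let $\bar r_k\to\infty$.

If $\rho_k>0$, there are no coordinates of the second kind, and the finitely many points in small cells are included asymptotically independently with probability $\rho_k$. If $\rho_k=0$, the small cells are missed with probability tending to $1$. The coordinates of the second kind then have joint factorial moments
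\[
\E\prod_T(x_T)_{u_T}=\frac{(\bar r_k)_u}{(n)_u}\prod_T(c_T)_{u_T}\to\prod_T\mu_{k,T}^{u_T},\qquad u=\sum_Tu_T,
\]
so they converge to independent Poisson variables.

Condition on fixed values of the coordinates of the first two kinds. The rest of $\bar R$ is a uniform subset of size $\bar r_k-O(1)$ in the union $C$ of the cells with $\mu_{k,T}=\infty$, and $|C|\sim n$. Let $W$ be the union of a nonempty proper subfamily of these cells. Both $p_k|W|$ and $p_k|C\setminus W|$ tend to infinity. By Lemma \ref{subsets}(a), the conditional mean of $(-1)^{|\bar R\cap W|}$ tends to $0$. By Fourier inversion, the parities are asymptotically uniform subject to their sum.

Thus the law of $x(R)$ tends to $m_k$. When $x(R)\notin X_k$, an event of vanishing probability, we redefine $x(R)$ to be a fixed element of $X_k$.

\subsubsection{The kernel}
For $R\in\RR_i$, $R'\in\RR_j$ and $T\ni i,j$, we have modulo $2$
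\[
|R\cap R'\cap C_T|\equiv\sigma_i\sigma_jc_T+\sigma_j|\bar R\cap C_T|+\sigma_i|\bar R'\cap C_T|+|\bar R\cap\bar R'\cap C_T|.
\]
Partition each $\RR_k$ into classes by recording the intersections of $\bar R$ with the small cells and the sizes of its intersections with the large cells. Let $K_0$ be the average of $K$ over each product of two classes.

Within a class, the intersections with the large cells are independent uniform subsets of given sizes. So on a product of classes, $K$ is a fixed sign times a tensor product of kernels $(-1)^{|V\cap W|}$, one for each large cell $T\ni i,j$. Each factor has norm at most $1$. By Lemma \ref{subsets}(c), every block of $K-K_0$ has norm at most
\[
\delta=\sum_{C_T\text{ large}}(c_T-1)^{-1/2}
\]
with respect to the conditional probabilities. The Cauchy--Schwarz inequality over the classes gives $\|K-K_0\|\le\delta\to0$.

In $K_0$, a large cell contributes $\chi(c_T;a,b)$, where $a=|\bar R\cap C_T|$ and $b=|\bar R'\cap C_T|$. The variance of a hypergeometric variable is at most its mean. So $a/c_T\to\rho_i$ in probability, and $a/(p_ic_T)\to1$ in probability if $\mu_{i,T}=\infty$. If $\mu_{i,T}<\infty$, then $a$ is tight. The analogous statements hold for $b$.

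By Lemma \ref{subsets}(a) and (b), $\chi(c_T;a,b)-h_T(x(R),x(R'))\to0$ in probability. Hence the bounded kernel $K_0-q(x(\cdot),x(\cdot))$ tends to $0$ in $L^2$, and so in operator norm.

\subsubsection{The diagonal blocks}
Let $x,y\in X_k$. Since $\sum_T|x_T|\equiv\sum_T|y_T|\equiv\bar r_k$ modulo $2$, the explicit signs in \eqref{q} multiply to $(-1)^{r_k+\sigma_kn}=(-1)^{\bar r_k}$. If $\rho_k=0$, every $h_T$ equals $e^{-2\lambda_{kk,T}}$. If $\rho_k>0$, any large cell $T\ni k$ has $\lambda_{kk,T}=\infty$ and $h_T=0$. In both cases $q(x,y)=(-1)^{\bar r_k}e^{-2\lambda_{kk}}$.\qed

\subsection{Proof of Lemma \ref{choice}}

On $\RR_k\times\RR_k$ we have $K(R,R')=(-1)^{\bar r_k+|\bar R\cap\bar R'|}$. Lemma \ref{subsets} gives $\|K-q_{kk}\|\to0$.

For $i<j$, choose $\theta\in[0,1/2]$ with $(1-2\theta)^{\bar r_i\bar r_j}=|q_{ij}|$. Let $\kappa=1$ if $q_{ij}<0$, and $\kappa=0$ otherwise. Fill the upper left $(n-1)\times(n-1)$ block of $B=B^{ij}$ with independent Bernoulli$(\theta)$ entries. Complete each of the first $n-1$ rows and columns to have even sum. Choose $B_{nn}$ so that the sum of all entries is $\kappa$ modulo $2$. Whenever $n\notin\bar R\cup\bar R'$, which has probability tending to $1$, we get
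\[
K(R,R')=(-1)^{\kappa+\sum_{(a,b)\in\bar R\times\bar R'}B_{ab}}.
\]

Take independent uniform $R_1,R_2\in\RR_i$ and $R_1',R_2'\in\RR_j$. For $F\subset\{1,2\}^2$, let $Y$ be the symmetric difference of the rectangles $\bar R_a\times\bar R'_b$ with $(a,b)\in F$. We have $\E|\bar R_1\cap\bar R_2|=o(\bar r_i)$, and likewise for $j$. So $|Y|/(\bar r_i\bar r_j)\to|F|$ in probability. Averaging also over $B$ gives
\[
\E\prod_{(a,b)\in F}K(R_a,R'_b)=(-1)^{\kappa|F|}\,\E(1-2\theta)^{|Y|}+o(1)\to q_{ij}^{|F|}.
\]
Expanding \eqref{cycle} for $h=K-q_{ij}$ now shows that $\E_B\|K-q_{ij}\|^4\to0$. For each $n$, fix a value of $B$ for which $\|K-q_{ij}\|^4$ is at most its mean.\qed

\subsection{Proof of Lemma \ref{uniform}}

We bound the number of particles that can occupy a subspace of $L^2(\RR_k)$ whose projection has a bounded kernel. The bound comes from an inequality in which this same quantity appears on both sides.

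\subsubsection{Many crossings}
Let $\kappa_s$ be the norm of the kernel $\prod_{a,b\le s}K(R_a,R'_b)$ on $\RR_k^s\times\RR_k^s$. We claim that for some $c_1>0$ and all large $n$,
\begin{equation}\label{kappa}
\kappa_s\le2e^{-c_1s^2}\qquad(1\le s\le n^{1/4}).
\end{equation}
By \eqref{cycle}, $\kappa_s^4\le\E\,\chi(n;|Z|,r_k)^{2s}$, where $Z=R_1\triangle\cdots\triangle R_{2s}$. Complementing all the $R_a$ does not change $Z$, so we may take them to have size $\bar r_k$.

Put $r_0=\lceil c_0\sqrt n\rceil$ and $L=2sr_0=O(n^{3/4})$. Reveal all but $r_0$ points of each $R_a$, and let $Z_0$ be the symmetric difference of the revealed parts. Then reveal the other $L$ points one at a time. Each is uniform on a set of at least $n/2$ points, and it is added to or removed from the current symmetric difference.

If $|Z_0|\ge2L$, then $|Z|\ge L$. Otherwise each step is a removal with conditional probability at most $6L/n$, and $|Z|<L/2$ requires more than $L/4$ removals. So for large $n$,
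\[
\Prob(|Z|<L/2)\le2^L(6L/n)^{L/4}\le e^{-L}.
\]
The same argument applies to the complement of $Z$. Lemma \ref{subsets}(a) now gives $\kappa_s^4\le2e^{-L}+e^{-c_0^2s^2/8}$. Since $L\ge s^2$ for large $n$, this proves \eqref{kappa}.

\subsubsection{Distinguishable particles}
Let $\nu=2n^2$. On $(\mathbb Ce_0\oplus\ell^2(\RR))^{\otimes\nu}\otimes\V$, let $b_{u,R}=(e_Re_0^*)^{(u)}\otimes U_R$. The superscript means that the matrix unit acts on the $u$-th factor. For a kernel $h$ on $\RR_i^t\times\RR_j^t$, put
\[
\Gamma_t(h)=(N_iN_j)^{-t/2}\sum_{u\in[\nu]^t}\sum_{\bR,\bR'}h(\bR,\bR')\,b_{u_1,R_1}\cdots b_{u_t,R_t}\,b^*_{u_1,R'_1}\cdots b^*_{u_t,R'_t}.
\]
Terms in which two of the $u_a$ coincide vanish. We claim that
\begin{equation}\label{compress}
\|G(h)|_{\Hilb_{\le\nu}}\|\le\|\Gamma_1(h)\|.
\end{equation}

Extend $\phi_0=1$, $\phi_1=J_R$ to an orthonormal basis $(\phi_m)$ of $L^2(J_R)$. Embed this space isometrically in $\ell^2(\{0,1,\dots\})\otimes L^2(J_R)$ by sending $\phi_1$ to $\delta_1\otimes\phi_0$ and every other $\phi_m$ to $\delta_0\otimes\phi_m$. The embedding intertwines $c_R^*$ with the bosonic annihilation operator $\alpha_R$ on the first factor.

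So $G(h)|_{\Hilb_{\le\nu}}$ is a compression of an amplification of
\[
(N_iN_j)^{-1/2}\sum_{R,R'} h(R,R')\,\alpha_R^*\alpha_{R'}\otimes U_RU_{R'},
\]
acting on at most $\nu$ bosons. On $m$ bosons, this operator is the restriction of $\Gamma_1(h)$ to the symmetric tensors over $\ell^2(\RR)$ in the first $m$ factors, with $e_0$ in the other factors. This proves \eqref{compress}.

\subsubsection{Occupation numbers}
Let $P$ now denote a real orthogonal projection on some $L^2(\RR_k)$. Then $\Gamma_1(P)=\sum_{u\le\nu}\Pi_u$, where
\[
\Pi_u=N_k^{-1}\sum_{R,R'}P(R,R')\,(e_Re_{R'}^*)^{(u)}\otimes U_RU_{R'}
\]
is an orthogonal projection. For an integer $\ell\ge1$, let $\beta(\ell)$ be the supremum of $\|\Gamma_1(P)\|$ over all $k$ and all $P$ with $P(R,R)\le e^\ell$ for every $R$. Put
\[
\Lambda=\sup_{\ell\ge1}\beta(\ell)/\ell^8\le\nu .
\]

Suppose that $h=P^{\otimes t}hP'^{\otimes t}$ for two such projections $P,P'$. Then
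\begin{equation}\label{rowcol}
\|\Gamma_t(h)\|\le\|h\|\,\beta(\ell)^t.
\end{equation}
To see this, take a real orthonormal basis $(f_\alpha)$ of the range of $P$, and put $b_{u,\alpha}=N_i^{-1/2}\sum_Rf_\alpha(R)b_{u,R}$. For every vector $v$,
\[
\sum_{u,\alpha}\|b_{u,\alpha}^*v\|^2=\langle\Gamma_1(P)v,v\rangle\le\beta(\ell)\|v\|^2,
\]
and the same holds for $P'$. Expand $h$ in the product bases, and in $\langle\Gamma_t(h)v,w\rangle$ move the $t$ unstarred factors onto $w$. The Cauchy--Schwarz inequality and $t$ applications of the last estimate on each side give \eqref{rowcol}.

\subsubsection{Product kernels}
Call $h$ a \emph{product kernel} if $h(\bR,\bR')=\prod_{a,b\le t}h_{ab}(R_a,R'_b)$ with real $|h_{ab}|\le1$. We show that for an absolute constant $C_1$, every product kernel satisfies
\begin{equation}\label{product}
\|\Gamma_t(h)\|\le\|h\|^{1/2}(C_1t^8\Lambda)^t.
\end{equation}

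For fixed $\bR'$ we can write $h(\cdot,\bR')=f_{1,\bR'}\otimes\dots\otimes f_{t,\bR'}$ with $|f_{a,\bR'}|\le1$. Let
\[
D=\frac1t\sum_{a}\E_{\bR'}\big[f_{a,\bR'}f_{a,\bR'}^*\big].
\]
Then $0\le D\le1$ and $D(R,R)\le1$. Also $hh^*=\E_{\bR'}\bigotimes_af_{a,\bR'}f^*_{a,\bR'}\le tD^{(a)}$ for each $a$.

Let $P_\ell$ be the spectral projection of $D$ for $(e^{-\ell},1]$, so that $P_0=0$. Since $P_\ell\le e^\ell D$, we have $P_\ell(R,R)\le e^\ell$. Since $1-P_\ell^{\otimes t}\le\sum_a(1-P_\ell)^{(a)}$, we have
\[
\|(1-P_\ell^{\otimes t})h\|^2\le t^2e^{-\ell}.
\]
Construct $P'_\ell$ from $h^*$ in the same way, and put $h_\ell=P_\ell^{\otimes t}hP_\ell'^{\otimes t}$. Then $h_0=0$, $h_\ell\to h$, and
\[
\|h_\ell-h_{\ell-1}\|\le2\min\big(\|h\|,\,te^{-(\ell-1)/2}\big)\le2(t\|h\|)^{1/2}e^{-(\ell-1)/4}.
\]
The difference $h_\ell-h_{\ell-1}$ satisfies the hypothesis of \eqref{rowcol} with $P_\ell,P'_\ell$. Therefore
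\[
\|\Gamma_t(h)\|\le2(t\|h\|)^{1/2}\Lambda^t\sum_{\ell\ge1}\ell^{8t}e^{-(\ell-1)/4}.
\]
As $\ell^{8t}e^{-\ell/8}\le(64t)^{8t}$, this gives \eqref{product}.

By \eqref{compress} and the case $t=1$ of \eqref{product}, it remains to bound $\Lambda$ independently of $n$.

\subsubsection{The bound on $\Lambda$}
Let $P$ be as in the definition of $\beta(\ell)$, and put $z=\|\sum_u\Pi_u\|$. For $t=2s$ let
\[
\Sigma=\sum_{u_1,\dots,u_t\text{ distinct}}\Pi_{u_1}\cdots\Pi_{u_t}.
\]
We compare $\Sigma$ with $(\sum_u\Pi_u)^t$ by M\"obius inversion, following Pisier \cite{Pi00}. For a partition $\pi$ of $[t]$, let $\Sigma_\pi$ be the sum of $\Pi_{u_1}\cdots\Pi_{u_t}$ over all $u$ that are constant on the blocks of $\pi$.

We have $\|\Sigma_\pi\|\le z^{|\pi|}$. Indeed, attach an auxiliary copy of $\mathbb C^{\nu+1}$, with matrix units $e_{uv}$, to each block of size at least two. Put $\sum_ue_{0u}\otimes\Pi_u$ at the first position of the block, $\sum_ue_{u0}\otimes\Pi_u$ at the last, and $\sum_ue_{uu}\otimes\Pi_u$ at the others. These have norms $\sqrt z$, $\sqrt z$ and at most $1$. Put $\sum_u\Pi_u$ at each singleton. The product of these $t$ operators is $\Sigma_\pi$ tensored with copies of $e_{00}$.

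M\"obius inversion gives $\Sigma=\sum_\pi\mu(\pi)\Sigma_\pi$, where $\mu(\pi)=\prod_{V\in\pi}(-1)^{|V|-1}(|V|-1)!$. Moreover $\sum_\pi|\mu(\pi)|z^{|\pi|}=z(z+1)\cdots(z+t-1)$, which is at most $e^{1/4}z^t$ when $z\ge2t^2$. The partition into singletons contributes an operator of norm exactly $z^t$. Hence
\begin{equation}\label{mobius}
z\le2t^2\qquad\text{or}\qquad z^t\le2\|\Sigma\|.
\end{equation}

Reordering the unitaries in $\Sigma$ gives $\Sigma=e^{\ell t}\Gamma_t(h)$, where
\[
h(\bR,\bR')=\prod_{a}e^{-\ell}P(R_a,R'_a)\prod_{a<b}K(R'_a,R_b).
\]
This is a product kernel, because $|P(R,R')|\le e^\ell$. Split each tuple into halves, $\bR=(\bR_-,\bR_+)$ and $\bR'=(\bR'_-,\bR'_+)$. Then
\[
h(\bR,\bR')=h_-(\bR_-,\bR'_-)\,h_+(\bR_+,\bR'_+)\prod_{a\le s<b}K(R'_a,R_b),\qquad|h_\pm|\le1.
\]
In the bilinear form of $h$, first fix $\bR_-$ and $\bR'_+$. The factors $h_\pm$ can then be absorbed into the two test functions, and the remaining kernel has norm $\kappa_s$. Averaging over the fixed variables with the Cauchy--Schwarz inequality gives $\|h\|\le\kappa_s$.

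By \eqref{kappa}, \eqref{product} and \eqref{mobius}, for $s\le n^{1/4}$,
\[
z\le\max\big(8s^2,\ C_2\,s^8e^{\ell-c_1s/4}\Lambda\big),
\]
with $C_2$ absolute. Choose an integer $A\ge2$, depending only on $c_1$, such that $C_2A^8e^{\ell-c_1A\ell/4}\le1/2$ for all $\ell\ge1$. If $A\ell\le n^{1/4}$, take $s=A\ell$ to get
\[
\beta(\ell)\le\max\big(8A^2\ell^2,\ \Lambda\ell^8/2\big).
\]
If $A\ell>n^{1/4}$, then $\beta(\ell)\le\nu\le2A^8\ell^8$. Together these give $\Lambda\le\max(2A^8,\Lambda/2)$. Since $\Lambda$ is finite, $\Lambda\le2A^8$.\qed

\subsection{Comments and further questions}

When all $r_k/n\to0$, the labels do not affect the commutation signs in the limit, and one number $q_{ij}$ describes each pair. For longer interactions, the signs of a term can depend on how it meets the overlaps. This dependence survives in the limit and is recorded by $q(x,y)$. Three points are not settled here.
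\begin{enumerate}
\item Does strong convergence hold in any range with $\bar r_k$ odd, $\bar r_k\to\infty$ and $\bar r_k=o(\sqrt n)$? There $q_{kk}=-1$, and Theorem \ref{main}(b) does not apply.
\item What replaces the converse in Theorem \ref{criterion}(a) when $q_{ii}=-1$?
\item Exactly which matrices $Q$ arise from overlaps alone? Theorem \ref{realization}(a) gives only a necessary condition.
\end{enumerate}

\end{document}
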